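# Network Coding meets Conditioning: A Sharp Singular-Value Mincut-Maxflow Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic mincut-maxflow theorem of Park and Sahai says that a linear relay network can have a transfer matrix of rank $k$ exactly when every cut has rank at least $k$. We strengthen it from ranks to singular values. Consider a complex network of arbitrary topology at one frequency, with $v$ relays and a channel matrix of norm at most one. If every cut has $k$th singular value at least $s$, then real relay gains of norm at most $1/4$ make the $k$th singular value of the transfer matrix at least $(cs)^{v+1}$. The constant $c$ is absolute, so nothing depends on $k$ or on the numbers of ports. The bound is optimal in the worst case, up to the value of $c$.

We also prove a counterpart for decoding delay over any field, for causal channels that are strictly causal between relays. This counterpart contains the rank theorem. Finally, we bound from below how far small decentralized gains can push the closed-loop spectrum away from a given mode, which makes the capacity-stabilizability equivalence quantitative at that mode.

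## I. Introduction

We start from two ways of measuring a cut. Consider a linear time-invariant (LTI) network with $v$ relays, relay gains $K$ and transfer matrix $G(K)$. Let $H_{V,V^c}$ be the channel matrix across the cut $V$. Park and Sahai [1, Theorem 2] proved
$$\max_K \operatorname{rank} G(K)=\min_V \operatorname{rank} H_{V,V^c}. \tag{1}$$
Rank counts the streams that can cross a cut, but it does not distinguish a strong stream from a vanishingly weak one. The strength of the weakest of $k$ streams is the $k$th singular value $\sigma_k$. Thus, we are led to compare
$$\max_{K\text{ bounded}} \sigma_k(G(K))\qquad\text{and}\qquad \min_V\sigma_k(H_{V,V^c}). \tag{2}$$
By (1), these quantities vanish together. The Łojasiewicz inequality then relates them by some power law, but with an unspecified exponent and constant that may depend on every dimension in the network. This paper finds the worst-case law and shows that it depends only on the number of relays.

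Let us first recall what is known about (1). The mincut-maxflow theorem for graphs [2] was carried over to linear network coding by Koetter and Médard [3]. Networks with broadcast and interference were treated by Avestimehr, Diggavi and Tse [4], and combinatorial proofs followed [5], [6]. The underlying linear algebra is the rank formula of Anderson and Clements [7], which is closely related to matroid intersection and to Lovász's theorem on spaces spanned by rank-one matrices [8]. Weaver [9] gives a recent account, including linear versions of Menger's theorem. All these identities count dimensions, as does the amplify-and-forward theorem of [10]. The constant-gap result of [4] for Gaussian networks is quantitative, but it uses nonlinear block codes and does not bound the singular values of $G(K)$.

The right-hand side of (2) is familiar in decentralized control. Vaz and Davison [11] proposed the smallest singular value of the cut matrices as a measure of how hard it is to move a mode. In optimization, Brown, Laddha, Pittu, Singh and Tetali [12] used matroid intersection to maximize determinants, within a factor $r^{O(r)}$ in rank $r$. To our knowledge, neither line of work gives a dimension-free lower bound on the left-hand side of (2).

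Our main result, Theorem 1, gives such a bound. When the channel matrix has norm at most one, the left-hand side of (2) is at least $c^{v+1}$ times the smallest product of the values $\sigma_k(H_{V,V^c})$ along a nested chain of $v+1$ cuts. Theorem 2 is the corresponding statement for the decoding delay of causal networks with strictly causal links between relays. Neither proof uses (1).

The paper proceeds as follows. Section II states and proves the two network theorems. Section III gives an example showing that the chain product is the right worst-case bound. Section IV applies Theorem 1 to decentralized linear systems. Two elementary estimates are proved in the Appendix.

## II. LTI Communication Networks

### A. Definitions and Quantitative Mincut-Maxflow Theorems

We use the model of [1]. The nodes are a transmitter $tx$, relays $1,\dots,v$ and a receiver $rx$. The channel from $i\in\{tx,1,\dots,v\}$ to $j\in\{1,\dots,v,rx\}$ is a matrix $H_{i,j}$, so the first index is the origin. Cycles and self-loops are allowed. The blocks form one matrix $H$, which maps all channel inputs to all channel outputs. For any matrix $Z$ of this format, $Z_{U,U'}$ denotes the submatrix from the nodes $U$ to the nodes $U'$.

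Relay $i$ multiplies what it receives by a matrix $K_i$. A *gain* $K$ is the map from channel outputs to channel inputs that has the blocks $K_i$ and is zero elsewhere. When $I-ZK$ is invertible, put
$$Z[K]:=(I-ZK)^{-1}Z .$$
The transfer matrix is $G(K):=H[K]_{tx,rx}$. Whenever the terms are defined, direct multiplication gives
$$Z[K]=Z+ZK\,Z[K]=Z+Z[K]\,KZ, \tag{3}$$
$$I-Z(K+\Delta)=(I-ZK)(I-Z[K]\Delta),\qquad Z[K][\Delta]=Z[K+\Delta]. \tag{4}$$

A *cut* is a set $V$ of nodes with $tx\in V$ and $rx\notin V$. A *chain* is a sequence of cuts $V_0\subset\dots\subset V_v$ in which $V_m$ contains $m$ relays. Except in Section II-D, $\|\cdot\|$ is the Euclidean or spectral norm. We set $\sigma_k=0$ when $k$ exceeds the rank.

**Definition 1 (Singular-Value Mincut and Maxflow).** For a complex matrix $H$ and $k\ge1$, let
$$s_k:=\min_V\sigma_k(H_{V,V^c}),\qquad \pi_k:=\min_{\text{chains}}\ \prod_{m=0}^{v}\sigma_k(H_{V_m,V_m^c}),$$
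$$\phi_k:=\max\{\sigma_k(G(K)) : K\text{ real},\ \|K\|\le 1/4\}.$$

**Theorem 1 (Singular-Value Mincut-Maxflow Theorem).** *Let $H$ be complex with $\|H\|\le1$, and let $c=2^{-24}$. For every $k\ge1$,*
$$(c\,s_k)^{v+1}\ \le\ c^{v+1}\pi_k\ \le\ \phi_k\ \le\ 4s_k .$$

*Proof.* See Section II-C. ∎

For a stable causal network $H(z)$ of $H^\infty$ norm at most one, the theorem applies at any given $z=\lambda$ with $|\lambda|\ge1$. The gains are real and memoryless, and they keep the network stable by the small-gain theorem. They may depend on $k$ and $\lambda$.

The second theorem concerns delay. A rational function of $z$ over a field $\mathbb F$ is *causal* if it is proper, and *strictly causal* if it is strictly proper. For a causal matrix $M(z)$, let $\tau_k(M)$ be the least $\tau$ such that $QMP=z^{-\tau}I_k$ for some causal $P,Q$. This is the delay needed to decode $k$ streams, in the sense of Massey and Sain [13]. It is infinite exactly when $\operatorname{rank}M<k$.

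**Theorem 2 (Mincut-Maxflow Theorem with Delay).** *Let $\mathbb F$ be any field. Let $H(z)$ be causal, with $H_{i,j}(z)$ strictly causal for $1\le i,j\le v$, and fix $k\ge1$. Every causal gain satisfies*
$$\tau_k(G(K))\ge\max_V\tau_k(H_{V,V^c}).$$
*Moreover, some constant gain with entries in $\{0,1\}$ satisfies*
$$\tau_k(G(K))\ \le\ \max_{\text{chains}}\sum_{m=0}^v\tau_k(H_{V_m,V_m^c})\ \le\ (v+1)\max_V\tau_k(H_{V,V^c}).$$

*Proof.* See Section II-D. ∎

Asking only whether these delays are finite recovers (1). The causality assumptions cost nothing for that purpose, since multiplying $H$ by a power of $z^{-1}$ only rescales $G$ and the free gains.

### B. Volumes and Residual Networks

Two ideas drive the proof of Theorem 1.

(1) *Maximum volume.* We maximize the product of the first $k$ singular values, and compare the maximum with that for $k-1$. Whatever was lost on the first $k-1$ streams cancels in the ratio.

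(2) *Rank-one augmentation.* We add the $k$th stream by changing each relay once, by a matrix of rank at most one. Determinants are affine along such changes, so the numbers of ports never enter.

In this subsection and the next, $H$ is complex and $\|H\|\le1$. We first show that small gains change the cuts only by constant factors.

**Lemma 1 (Cut Preservation Lemma).** *If $\|K\|\le1/2$, then for every cut $V$,*
$$\tfrac14\,\sigma_k(H_{V,V^c})\le\sigma_k(H[K]_{V,V^c})\le4\,\sigma_k(H_{V,V^c}).$$

*Proof.* Write $K=K'+K''$, where $K'$ contains the relays in $V$ and $K''$ contains the others. Let $X=H[K']$ and $Y=H[K]=X[K'']$. Both have norm at most $2$. By (3),
$$X=H(I+K'X),\quad H=X(I-K'H),\quad Y=(I+YK'')X,\quad X=(I-XK'')Y. \tag{5}$$
Each factor in parentheses has norm at most $2$. The first two map inputs supported on $V$ to inputs supported on $V$. In the last two, the rows belonging to $V^c$ are supported on the columns belonging to $V^c$. Hence all four identities restrict to the cut, and the lemma follows. ∎

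Let $k$ be at most the number of ports of $tx$ and of $rx$. For $\|K\|\le1/2$, define the *volume*
$$F_k(K):=|\det(I-HK)|\ \sigma_1(G(K))\cdots\sigma_k(G(K)),$$
and let $F_k^*$ be its maximum over real gains with $\|K\|\le1/4$. Note that $F_0^*\ge F_0(0)=1$.

The product of the top $k$ singular values is the largest absolute determinant of a $k\times k$ compression. Therefore, $F_k(K)$ is the largest modulus of
$$\det\begin{bmatrix}I-HK&HP\\-Q&0\end{bmatrix}=\det(I-HK)\det(Q\,H[K]\,P), \tag{6}$$
where $P$ has $k$ orthonormal columns supported on $tx$, and $Q$ has $k$ orthonormal rows supported on $rx$. The left-hand side of (6) is affine along any line of gains whose direction has rank one.

**Lemma 2 (Rounding Lemma).** *Let $K,\Delta$ be real gains of norm at most $1/4$, with $\operatorname{rank}\Delta_i\le1$ for all $i$. Then $F_k(K+\Delta)\le2^vF_k^*$.*

*Proof.* Fix $P,Q$ attaining $F_k(K+\Delta)$ in (6). The second singular value of $K_i+\Delta_i$ is at most $1/4$, and the first is some $x\le1/2$. Suppose $x>1/4$. Keep the rest of a real singular value decomposition fixed, and regard (6) as an affine function $g(x)$. Then
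$$|g(x)|=\left|\tfrac{1+4x}{2}\,g(\tfrac14)+\tfrac{1-4x}{2}\,g(-\tfrac14)\right|\le2\max_\pm|g(\pm\tfrac14)|.$$
Thus we can bring this relay back to norm $1/4$ while losing at most a factor $2$. Do so for each relay in turn. ∎

Next, we remove $k-1$ streams from the network by taking a Schur complement.

**Lemma 3 (Residual Network Lemma).** *Let $\|K\|\le1/4$ and $F_{k-1}(K)>0$. There is a matrix $Z$, of the same format as $H$, with the following properties. For every gain $\Delta$ with $\|\Delta\|\le1/4$ and $I-Z\Delta$ invertible,*

*(i) $\|Z[\Delta]_{V,V^c}\|\ge\frac14\sigma_k(H_{V,V^c})$ for every cut $V$;*

*(ii) $F_k(K+\Delta)\ge F_{k-1}(K)\,|\det(I-Z\Delta)|\,\|Z[\Delta]_{tx,rx}\|$.*

*Proof.* Let $Y=H[K]$. Let $P,Q$, with $k-1$ columns and rows respectively, attain $F_{k-1}(K)$ in (6). Then $\Sigma:=QYP$ is invertible. Define
$$Z:=Y-YP\Sigma^{-1}QY, \tag{7}$$
so that $Z=Y$ when $k=1$. Put $Y'=Y[\Delta]=H[K+\Delta]$ and $\Sigma'=QY'P$, and consider
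$$\begin{bmatrix}I-Y\Delta&YP&Y\\-QY\Delta&\Sigma&QY\\-Y\Delta&YP&Y\end{bmatrix}.$$
Its Schur complements with respect to the first and the second diagonal block are, respectively,
$$\begin{bmatrix}\Sigma'&QY'\\Y'P&Y'\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I-Z\Delta&Z\\-Z\Delta&Z\end{bmatrix}.$$
Computing the determinant of the leading $2\times2$ block matrix in these two ways gives
$$\det(I-Y\Delta)\det\Sigma'=\det\Sigma\,\det(I-Z\Delta). \tag{8}$$
In particular, $\Sigma'$ is invertible. Eliminating both diagonal blocks, in either order, gives
$$Z[\Delta]=Y'-Y'P\Sigma'^{-1}QY'. \tag{9}$$
So $Z[\Delta]$ differs from $Y'$ by a matrix of rank less than $k$. Hence $\|Z[\Delta]_{V,V^c}\|\ge\sigma_k(Y'_{V,V^c})$, and Lemma 1 gives (i).

For (ii), we may assume $E:=Z[\Delta]_{tx,rx}\neq0$. By (9), $Z[\Delta]P=0$ and $QZ[\Delta]=0$. Therefore, a top pair of singular vectors of $E$ can be appended to $P$ and $Q$ without losing orthonormality. By (9), the resulting $k\times k$ compression of $Y'$ has determinant $\|E\|\det\Sigma'$. Thus
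$$F_k(K+\Delta)\ge|\det(I-H(K+\Delta))|\,|\det\Sigma'|\,\|E\|.$$
By (4) and (8), the right-hand side equals $F_{k-1}(K)\,|\det(I-Z\Delta)|\,\|E\|$. ∎

### C. Rank-One Augmentation

We now have to send one stream through $Z$. The difficulty is that $\|Z\|$ can be very large, so switching on one relay can cancel the signal at other nodes. We need two estimates, proved in the Appendix. The first is a form of Bang's lemma [14].

**Lemma 4.** *Let $S_1,\dots,S_n$ be complex matrices with the same number of columns. There is a real vector $u$ with $\|u\|\le1$ and $\|S_ru\|\ge2^{-r-1}\|S_r\|$ for all $r$.*

**Lemma 5.** *Let $a,b$ be complex vectors, not both zero, and let $t$ be uniform on $[1/8,1/4]$. Then $\mathbb E\,\|a+tb\|^{-1/2}\le10\,(\|a\|+\|b\|)^{-1/2}$.*

**Lemma 6 (Augmentation Lemma).** *Let $Z$ be any complex matrix of the same format as $H$. Call a real gain $\Delta$ admissible if $\|\Delta\|\le1/4$, every $\Delta_i$ has rank at most one, and $I-Z\Delta$ is invertible. Suppose that numbers $s(V)\in(0,1]$ satisfy*
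$$\|Z[\Delta]_{V,V^c}\|\ge s(V)/4 \tag{10}$$
*for all cuts $V$ and all admissible $\Delta$. Then there are an admissible $\Delta$ and a chain such that*
$$|\det(I-Z\Delta)|\,\|Z[\Delta]_{tx,rx}\|\ge2^{-23(v+1)}\prod_{m=0}^v s(V_m).$$

*Proof.* We grow a cut by one relay at a time. The proof has five steps.

**(a) The invariants.** At stage $m$ we have a cut $V$ with $m$ relays and an admissible $\Delta$ supported on those relays. A transmitter vector $p$ with $\|p\|\le1$ is chosen once, at stage $0$. For $j\in V^c$, write
$$W=Z[\Delta],\qquad f=\det(I-Z\Delta),\qquad T_j=W_{tx,j}\,p,\qquad x_j=|f|\,\|T_j\|.$$
We also keep a number $q>0$ and a *level* $n_j\ge0$ for each $j\in V^c$. List $V^c$ by decreasing level, breaking ties by a fixed order of the nodes. Let $r(j)\in\{1,2,\dots\}$ be the position of $j$ in this list. We maintain
$$\|W_{V,j}\|\le q\,n_j\quad\text{for all }j\in V^c, \tag{11}$$
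$$\Phi:=\sum_{j\in V^c}2^{-r(j)}\sqrt{n_j/x_j}\ \le\ 4\cdot100^m. \tag{12}$$
A term of $\Phi$ is read as $0$ if $n_j=0$, and as $\infty$ if $x_j=0<n_j$.

At stage $0$, take $V=\{tx\}$, $\Delta=0$, $q=1$ and $n_j=\|Z_{tx,j}\|$. Then (11) holds. Lemma 4 gives $p$ with $x_j\ge2^{-r(j)-1}n_j$, so $\Phi\le\sum_{r\ge1}2^{(1-r)/2}<4$.

At any stage, let $i$ be the node in position $1$. By (10) and (11), $n_i>0$. By (12), $x_i>0$. If $i=rx$, we stop. Otherwise, we add $i$ to $V$ as follows. Primes denote the quantities at the next stage.

**(b) Switching on relay $i$.** By normalizing the real or the imaginary part of $T_i$, we get a real unit vector $w$ such that $\alpha:=w^TT_i$ satisfies $|\alpha|\ge\|T_i\|/2$. For $j\in V^c\setminus\{i\}$, define
$$\ell=w^TW_{i,i},\qquad S_j=\alpha W_{i,j}-T_j\ell,\qquad b_j=\frac{\|T_j\|+\|S_j\|}{\|T_i\|},$$
$$n_j'=\max\{n_j,\ b_jn_i\},\qquad q'=81\max\{q,\ 1/n_i\}. \tag{13}$$
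The new levels determine the new positions $r'(j)$. Apply Lemma 4 to the row vector $\ell$, followed by the $S_j$ in the new order. We obtain a real $u$ with $\|u\|\le1$ such that, with $d:=\ell u$,
$$|d|\ge\|\ell\|/4,\qquad\|S_ju\|\ge2^{-r'(j)-2}\|S_j\|. \tag{14}$$
Change the sign of $u$ if necessary, so that $\operatorname{Re}d\le0$. Give relay $i$ the gain $\Delta_i=t\,uw^T$, where $t\in[1/8,1/4]$ will be chosen in step (d).

Since $|1-td|\ge\max\{1,t|d|\}$, we have
$$\frac{t\|\ell\|}{|1-td|}\le4,\qquad\frac{\|\ell\|}{|1-td|}\le32. \tag{15}$$
By (4) and the formula for a rank-one update, for every origin $a$,
$$f'=(1-td)f,\qquad W'_{a,j}=W_{a,j}+\frac{t}{1-td}\,W_{i,j}\,uw^T\,W_{a,i}. \tag{16}$$
In particular, the new gain is admissible. Taking $a=tx$ and multiplying by $p$ gives
$$f'T_j'=f\,(T_j+t\,S_ju). \tag{17}$$

**(c) Invariant (11) is preserved.** Let $J=I+tu\ell/(1-td)$. Then $\ell J=\ell/(1-td)$, so (15) gives $\|J\|\le5$ and $\|\ell J\|\le32$. By (16),
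$$W'_{i,j}=W_{i,j}J=(S_jJ+T_j\ell J)/\alpha .$$
Hence $\|W'_{i,j}\|\le64\,b_j\le64\,n_j'/n_i$. By (3), $W'_{V,j}=W_{V,j}+W'_{i,j}\Delta_iW_{V,i}$, and therefore
$$\|W'_{V,j}\|\le qn_j+\frac{64n_j'}{n_i}\cdot\frac14\cdot qn_i\le17\,qn_j'.$$
Adding the two bounds gives $\|W'_{V\cup\{i\},j}\|\le q'n_j'$, for every $t\in[1/8,1/4]$.

**(d) Invariant (12) is preserved.** Let $t$ be uniform on $[1/8,1/4]$. By (14),
$$|f|\,(\|T_j\|+\|S_ju\|)\ \ge\ \max\{x_j,\ 2^{-r'(j)-2}b_jx_i\}.$$
This is positive whenever $n_j'>0$. For such $j$, (17) and Lemma 5 give
$$\mathbb E\,(x_j')^{-1/2}\le10\,\max\{x_j,\ 2^{-r'(j)-2}b_jx_i\}^{-1/2}. \tag{18}$$
There are two cases.

(d-i) Suppose $n_j'=n_j$. No level has decreased, so every node other than $i$ that preceded $j$ still precedes it. Hence $r'(j)\ge r(j)-1$. By (18), the expected new term of $j$ is at most $20$ times its old term.

(d-ii) Suppose $n_j'=b_jn_i>n_j$. By (18), the expected new term of $j$ is at most $20\cdot2^{-r'(j)/2}\sqrt{n_i/x_i}$. The positions are distinct and $\sum_{r\ge1}2^{-r/2}<5/2$. So all terms of this kind sum to at most $50\sqrt{n_i/x_i}$, which is $100$ times the old term of $i$.

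Therefore $\mathbb E\,\Phi'\le100\,\Phi$. We fix a value of $t$ with $\Phi'\le100\,\Phi$.

**(e) The level of the receiver.** The process stops at some stage $L\le v$. Let $V_m$, $q_m$ and $a_m$ be the cut, the value of $q$ and the largest level at stage $m$. Define $q_{L+1}$ by the rule in (13), so that
$$q_{m+1}=81\max\{q_m,1/a_m\}\qquad(0\le m\le L).$$
Extend $V_0,\dots,V_L$ to a chain in any way.

At stage $m$, (10) and (11) give $\sum_jn_j\ge s(V_m)/(4q_m)$. The sum has $v+1-m$ terms. So for some $r$ with $1\le r\le v+1-m$, the $r$th largest level is at least
$$\theta:=2^{-r}s(V_m)/(4q_m).$$
Levels never decrease, and each stage removes one node from the list. Hence $a_{m'}\ge\theta$ at every stage $m'\le L$ with $m\le m'<m+r$. Since $q_m\le1/\theta$, it follows that
$$q_{\min\{m+r,\,L+1\}}\le81^r/\theta\le648^r\,q_m/s(V_m). \tag{19}$$
Apply (19) at stage $0$, then at the stage just reached, and continue until reaching $L+1$. The values of $r$ sum to at most $v+1$, because the last application has $m+r\le v+1$. Each cut is used at most once, and $s(V)\le1$. Thus
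$$n_{rx}=a_L\ge\frac1{q_{L+1}}\ge648^{-(v+1)}\prod_{m=0}^vs(V_m).$$
At the last stage $r(rx)=1$, so (12) gives $x_{rx}\ge n_{rx}/(8\cdot100^v)^2\ge10^{-4(v+1)}n_{rx}$. Finally, $x_{rx}\le|f|\,\|W_{tx,rx}\|$ and $648\cdot10^4<2^{23}$. ∎

We can now assemble the main theorem.

*Proof of Theorem 1.* The first inequality holds because $\pi_k\ge s_k^{v+1}$. The last follows from Lemma 1, since $G(K)$ is a submatrix of $H[K]_{V,V^c}$ for every cut $V$.

For the middle inequality, assume $\pi_k>0$. Every cut lies in a chain, so $s_k>0$. In particular, $tx$ and $rx$ each have at least $k$ ports. Suppose $F_{k-1}^*>0$, and let $K$ attain it. Take $Z$ from Lemma 3. By Lemma 3(i), we may apply Lemma 6 with $s(V)=\sigma_k(H_{V,V^c})$. The resulting $\Delta$ satisfies
$$F_k^*\overset{(A)}{\ge}2^{-v}F_k(K+\Delta)\overset{(B)}{\ge}2^{-v}\,2^{-23(v+1)}\pi_k\,F_{k-1}^*\ \ge\ c^{v+1}\pi_kF_{k-1}^*. \tag{20}$$
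(A): Lemma 2.

(B): Lemma 3(ii) and Lemma 6.

Since $F_0^*\ge1$ and $\pi_1\ge\dots\ge\pi_k>0$, applying (20) successively at the indices $1,\dots,k-1$ shows that indeed $F_{k-1}^*>0$. Now let $K^*$ attain $F_k^*$. Then
$$\sigma_k(G(K^*))=\frac{F_k(K^*)}{F_{k-1}(K^*)}\ge\frac{F_k^*}{F_{k-1}^*}\ge c^{v+1}\pi_k.\qquad∎$$

One consequence is a design that survives channel errors.

**Corollary 1.** *Let $\|H\|\le1$ and $s_k>0$. There is one real gain of norm at most $1/4$ that is well posed, and gives rank at least $k$, for every channel $H+E$ with $\|E\|\le c^{v+1}\pi_k/3$.*

*Proof.* Let $K$ attain $\phi_k$. Since $\phi_k\le4/3$, we have $\|E\|\le1$. So $I-(H+E)K$ has an inverse of norm at most $2$. The difference
$$(H+E)[K]-H[K]=(I-(H+E)K)^{-1}E\,(I-KH)^{-1}$$
has norm at most $\frac83\|E\|<\phi_k$. ∎

*Remark.* Several ingredients above are borrowed. Residual networks and augmentation go back to Ford and Fulkerson [2]. Controlling a Schur complement by maximizing volume is the principle of Goreinov and Tyrtyshnikov [15]. The closest earlier argument we know is that of Brown et al. [12], who increase a determinant by exchanging along a cycle of $2l$ arcs, with a threshold of $2(l!)^3$. In Lemma 6, the order of the relays imitates Dijkstra's algorithm [16], and the control of cancellation imitates the fractional-moment method [17]. The position weights in (12) and the grouping in (19) keep the loss per relay independent of $v$.

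### D. Decoding Delay

For delay, generic gains cause no cancellation, so the argument is shorter. Put $|g|=2^{\deg g}$ for a rational function $g$, where $\deg g$ is the degree of the numerator minus that of the denominator, and $|0|=0$. Let $\|M\|$ be the largest absolute value of an entry of $M$.

We use the Smith–McMillan form at infinity (see [18]). Multiplication on both sides by causal matrices with causal inverses brings any rational matrix to diagonal form, with nonzero entries $z^{-\tau_1},z^{-\tau_2},\dots$ and $\tau_1\le\tau_2\le\cdots$. In this subsection, write $\sigma_k=2^{-\tau_k}$, and define $\pi_k$ from these values as before. The diagonal form gives two standard facts:

- $\sigma_1\cdots\sigma_k$ is the largest absolute value of a $k\times k$ minor.
- $\sigma_k(M)=\min\{\|M-N\|:\operatorname{rank}N<k\}$.

In particular, multiplication by causal matrices cannot increase $\sigma_k$, and $\tau_k$ agrees with the definition in Section II-A.

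*Proof of Theorem 2.* (1) *Converse.* For a causal gain, strict causality between relays gives $\det(I-HK)=1+O(z^{-1})$. So every factor in (5) is causal, and the proof of Lemma 1 gives
$$\sigma_k(H[K]_{V,V^c})=\sigma_k(H_{V,V^c}). \tag{21}$$
Since $G(K)$ is a submatrix of $H[K]_{V,V^c}$, the lower bound on the delay follows.

(2) *Generic gains.* Let the entries of the $K_i$ be indeterminates, and work over the constant field $\mathbb F(K)$. Write $Y=H[K]$ and $G=G(K)$. We prove $\sigma_k(G)\ge\pi_k$ by induction on $k$.

Assume $\pi_k>0$. By induction, $\operatorname{rank}G\ge k-1$. Let $P,Q$ select a $(k-1)\times(k-1)$ submatrix $\Sigma$ of $G$ whose determinant has the largest absolute value, and define $Z$ by (7). Each nonzero entry of $Z_{tx,rx}$ is, up to sign, a $k\times k$ minor of $G$ divided by $\det\Sigma$. Therefore $\|Z_{tx,rx}\|\le\sigma_k(G)$.

Let $\partial$ be the derivative with respect to one entry of $K_i$. Then $\partial Y=Y(\partial K)Y$, and so
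$$\partial Z=(I-YP\Sigma^{-1}Q)(\partial Y)(I-P\Sigma^{-1}QY)=Z(\partial K)Z .$$
Thus any entry of $Z_{i,j}$ times any entry of $Z_{tx,i}$ is a derivative of an entry of $Z_{tx,j}$. Since $\partial$ acts coefficientwise on Laurent series in $z^{-1}$, we have $|\partial g|\le|g|$. Hence, for every relay $i$,
$$\|Z_{i,j}\|\,\|Z_{tx,i}\|\le\|Z_{tx,j}\|.$$
Set $n_{tx}=1$, and $n_j=\min\{1,\|Z_{tx,j}\|\}$ for the other nodes. Then every block of $Z$ satisfies
$$\min\{1,\|Z_{i,j}\|\}\,n_i\le n_j. \tag{22}$$

Let $i_0=tx$. Let $i_1,\dots,i_L$ be the relays with $n_i>n_{rx}$, in decreasing order of $n_i$, and let $i_{L+1}=rx$. Put $V_m=\{i_0,\dots,i_m\}$ for $m\le L$. By (21), (22) and $\operatorname{rank}(Y-Z)<k$,
$$\sigma_k(H_{V_m,V_m^c})\le\min\{1,\|Z_{V_m,V_m^c}\|\}\le n_{i_{m+1}}/n_{i_m}.$$
Multiply these inequalities, and extend the cuts to a chain. The extra factors are at most one, so $\pi_k\le n_{rx}\le\sigma_k(G)$.

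(3) *Gains in $\{0,1\}$.* The entries of $G$ are power series in $z^{-1}$ whose coefficients are polynomials in $K$. So substituting constants for $K$ cannot increase $\sigma_1\cdots\sigma_{k-1}$.

Take a $k\times k$ minor of $G$ of largest absolute value, and multiply it by $\det(I-HK)$, which has absolute value one. By (6), the product is affine in each entry of $K$. Its leading coefficient is therefore a nonzero multi-affine polynomial, which cannot vanish at every $\{0,1\}$-point. At a point where it is nonzero, $\sigma_1\cdots\sigma_k$ keeps its generic value. Hence $\sigma_k(G(K))\ge\pi_k$ there. Taking logarithms finishes the proof. ∎

*Remark 1.* The factor $v+1$ is attained by a one-way line whose $v+1$ links all equal $z^{-\tau}I_k$, with $\tau\ge1$.

*Remark 2.* Degrees of generic minors belong to Murota's theory of valuated matroid intersection [18], and the $n_j$ play the role of its potentials. Theorem 2 bounds the delay directly in terms of the delays of the cuts.

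## III. Example: A Two-Way Line Network

The two sides of Theorem 1 can be far apart. The following example shows that this is unavoidable.

Number the nodes $0=tx,\ 1,\dots,v,\ v+1=rx$, and fix $\gamma_0,\dots,\gamma_v\in(0,1/2]$. Let
$$H_{m,m+1}=\gamma_mI_k\quad(0\le m\le v),\qquad H_{m+1,m}=\tfrac12I_k\quad(1\le m<v),$$
and let all other blocks be zero. Then $\|H\|\le1$.

**Proposition 1.** *(i) This network has $s_k=\min_m\gamma_m$, $\pi_k=\prod_m\gamma_m$ and $\phi_k\le2^{v+2}\pi_k$.*

*(ii) Let $k=1$, $v\ge1$ and $\gamma_0=\dots=\gamma_v=s$. For every gain, of any norm, some channel error of norm at most $(2s)^{(v+1)/2}$ makes the network ill posed or its transfer function zero.*

*Proof.* (i) The cut $\{0,\dots,m\}$ has $\sigma_k=\gamma_m$. Every other cut is crossed by a backward link, and so has $\sigma_k\ge1/2$. This gives the values of $s_k$ and $\pi_k$.

Now rescale the signals at node $m$ by a scalar $d_m$, where $d_{m+1}/d_m=1/(2\gamma_m)$. The gains do not change. The forward links become $\frac12I_k$ and the backward links become $\gamma_mI_k$. The new channel matrix has norm at most one, so its transfer matrix $\tilde G$ has norm at most $2$ when $\|K\|\le1/4$. Since $G=\tilde G\prod_m(2\gamma_m)$, the bound follows.

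(ii) If some $K_i=0$, the line is broken and no error is needed. Otherwise, let $T$ be obtained from $H$ by placing $-1/K_i$ in the self-loop position of each relay $i$. Index its rows by $1,\dots,v+1$ and its columns by $0,\dots,v$. Then $T$ is upper triangular with determinant $s^{v+1}$.

The submatrix on rows $1,\dots,v-1$ and columns $2,\dots,v$ is lower triangular with determinant $2^{1-v}$. So the two smallest singular values of $T$ have product at most $2^{v-1}s^{v+1}$. Consequently, $(T+E)x=0$ for some $x\ne0$ and some $E$ with $\|E\|\le(2s)^{(v+1)/2}$.

The vector $x$ solves the network equations for the channel $H+E$, with source signal $x_0$ and received signal zero. If $x_0=0$, the network is ill posed. Otherwise, it is ill posed or its transfer function vanishes. ∎

By (i), the chain product is attained up to a constant factor per hop, for every choice of the $\gamma_m$. Taking all $\gamma_m=s\le1/2$, we see that the worst value of $\phi_k^{1/(v+1)}$ over networks with $\|H\|\le1$ and $s_k\ge s$ lies between $cs$ and $4s$. This holds for all $v$ and $k$.

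By (ii), a loss exponential in $v$ in Corollary 1 remains even if the bound on the gains is dropped.

## IV. Capacity-Stabilizability Equivalence with Margins

Consider the decentralized linear system
$$x[n+1]=Ax[n]+\sum_{i=1}^vB_iu_i[n],\qquad y_i[n]=C_ix[n],$$
with $A\in\mathbb C^{N\times N}$. A number $\lambda$ is a *fixed mode* if it is an eigenvalue of $A+\sum_iB_iK_iC_i$ for all constant $K_i$. Decentralized LTI stabilization is possible exactly when there is no unstable fixed mode [19].

For $V\subseteq\{1,\dots,v\}$, let $B_V$ collect the $B_i$ with $i\in V$, and let $C_{V^c}$ stack the remaining $C_i$. Let $B$ and $C$ collect all of them. Define
$$H_\lambda=\begin{bmatrix}\lambda I-A&-B\\C&0\end{bmatrix},\qquad \delta(\lambda)=\min_V\ \sigma_N\begin{bmatrix}\lambda I-A&-B_V\\C_{V^c}&0\end{bmatrix}.$$
This margin is of the kind introduced in [11]. The equivalence in [1, Theorem 7], which recovers [7], says that $\lambda$ is fixed exactly when $\delta(\lambda)=0$. Theorem 1 turns this into an estimate.

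**Theorem 3.** *Fix $\lambda\in\mathbb C$ and $h>0$ with $\|H_\lambda\|\le h$. Then*
$$h\left(\frac{c\,\delta(\lambda)}{h}\right)^{v+1}\ \le\ \max_{\substack{K_i\text{ real}\\ \|K_i\|\le1/(4h)}}\sigma_N\Big(\lambda I-A-\sum_iB_iK_iC_i\Big)\ \le\ 4\,\delta(\lambda).$$
*For a maximizing gain, the distance from $\lambda$ to every closed-loop eigenvalue is at least the left-hand side. For each $v\ge1$, the exponent $v+1$ in the displayed inequality cannot be lowered.*

*Proof.* The matrix $H_\lambda$ is the channel matrix of the canonical-form externalization of [1]. Its blocks are $H_{tx,rx}=\lambda I-A$, $H_{tx,i}=C_i$ and $H_{i,rx}=-B_i$, with no links between relays. With channel $H_\lambda/h$ and gains $hK_i$, the transfer matrix is $(\lambda I-A-\sum_iB_iK_iC_i)/h$. Theorem 1 with $k=N$ gives the inequalities. The statement on eigenvalues follows because $\sigma_N(\lambda I-M)\le|\lambda-\mu|$ for every eigenvalue $\mu$ of $M$.

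For sharpness, take $N=v$, with basis $e_0,\dots,e_{v-1}$, and $0<\epsilon\le1$. Let $\lambda I-A=\operatorname{diag}(0,1,\dots,1)$ and
$$C_1=\epsilon e_0^T,\qquad B_i=\sqrt\epsilon\,e_i,\quad C_{i+1}=\sqrt\epsilon\,e_i^T\quad(1\le i<v),\qquad B_v=\epsilon e_0 .$$
We may take $h=2$. In any cut matrix, eliminate the identity block of size $v-1$. The row and column operations each have norm at most $2$. What remains is a cut of a one-way line with links $\pm\epsilon$, which has norm $\epsilon$. Hence $\delta(\lambda)\ge\epsilon/4$.

On the other hand, let $x_0=1$ and $x_i=\epsilon^{i+1/2}K_1\cdots K_i$ for $1\le i<v$. Then
$$\Big(\lambda I-A-\sum_iB_iK_iC_i\Big)x=-\epsilon^{v+1}K_1\cdots K_v\,e_0 .$$
So the maximum in the theorem is at most $\epsilon^{v+1}$. Let $\epsilon\to0$. ∎

*Remark 1.* For given $h$ and $\delta(\lambda)$, the bound does not depend on the order of the plant, the multiplicity of $\lambda$, or the numbers of sensors and actuators.

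*Remark 2.* The theorem concerns one value of $\lambda$. It does not bound the gain of a controller that stabilizes all modes together.

## V. Conclusion

The algebraic mincut-maxflow theorem has a quantitative form. For a channel of norm at most one, small real gains achieve a $k$th singular value at least the product of the cut values along the worst chain, up to an absolute constant per hop. The two-way line network shows that this is the correct worst-case law. The same chains bound the decoding delay over any field when the channels are causal and the links between relays are strictly causal. Through externalization, the singular-value bound also applies to nearly fixed modes.

We made no attempt to optimize $c$. We do not know whether one design can meet the bound of Theorem 1 for all $k$ simultaneously. For unbounded gains, Corollary 1 and Proposition 1 place the worst-case exponent of the tolerable channel error between $(v+1)/2$ and $v+1$, and we leave its exact value open.

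## Appendix

### A. Proof of Lemma 4

Let $g_r$ be a unit top right singular vector of $S_r$. Its real or its imaginary part has norm at least $1/2$. Normalize that part to a real unit vector $a_r$. For every real $u$,
$$\|S_ru\|\ge\|S_r\|\,|g_r^*u|\ge\tfrac12\|S_r\|\,|a_r^Tu|.$$
Following Bang, choose signs $\varepsilon_r$ that maximize the norm of $u=\sum_r\varepsilon_r2^{-r}a_r$. Then $\|u\|\le1$. Flipping one sign cannot increase the norm, so $\|u-2^{1-r}\varepsilon_ra_r\|^2\le\|u\|^2$. Expanding gives $\varepsilon_ra_r^Tu\ge2^{-r}$. ∎

### B. Proof of Lemma 5

Put $R=\|a\|+\|b\|$. If $\|a\|\ge\|b\|/2$, then $\|a+tb\|\ge\|a\|/2\ge R/6$ on the whole interval, and the claim follows.

Otherwise, $\|b\|\ge2R/3$. Let $t_0$ minimize $\|a+tb\|$ over the real line, so that $\|a+tb\|\ge|t-t_0|\,\|b\|$. The average of $|t-t_0|^{-1/2}$ over an interval of length $1/8$ is largest when $t_0$ is the midpoint, where it equals $8$. Hence the expectation is at most $8\sqrt{3/2}\,R^{-1/2}<10R^{-1/2}$. ∎
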